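\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\def\*#1{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mf}{\mu_{\bar f}}
\newcommand{\Lf}{L_{\bar f}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{S-NEAR-DGD: A Short Proof of Convergence under Inexact Communication and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Iakovidou and Wei for S-NEAR-DGD, a distributed method that alternates stochastic gradient steps with randomly quantized consensus rounds. One elementary lemma and a three-step argument replace the seven lemmas of the original analysis. The argument covers the whole steplength range and every schedule of consensus rounds, and it yields a faster rate and a smaller error neighborhood. The original bounds follow, with their exact constants, by comparing coefficients. One of them needs a correction: a two-node example shows that it can fail at early iterations when the nodes start from different points. We supply the missing transient term. We also prove the uncorrected bound at every iteration for a common initial point, and at all sufficiently late iterations for arbitrary initial points.
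\end{abstract}

\section{Introduction}

In consensus optimization, the $n$ nodes of a connected, undirected network cooperate to solve
\begin{equation}
\label{eq:prob}
\min_{x\in\R^p}\ \sum_{i=1}^n f_i(x),
\end{equation}
where only node $i$ has access to $f_i$. The S-NEAR-DGD method of Iakovidou and Wei~\cite{iw} is designed for the case in which both the gradients and the messages carry random errors. Their main result~\cite[Theorem III.8]{iw} concerns smooth, strongly convex $f_i$ and a fixed number $t$ of consensus rounds per iteration. It says that the average of the local iterates approaches an explicit neighborhood of the solution at a linear rate, in mean square.

The strength of this theorem lies in four features. The admissible steplengths $\alpha$ do not depend on the network. The rate is set by the average of the $f_i$ and not by the worst of them. The leading gradient noise term is of order $\alpha/n$. Finally, every term that grows as $\alpha\to0$ decays geometrically in $t$. Our aim is a simpler proof that keeps all four.

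\subsection{Literature review}

\subsubsection{Analyses of nested methods}
NEAR-DGD is due to Berahas, Bollapragada, Keskar and Wei~\cite{bbkw}. It was extended to deterministic quantization in~\cite{biw}, to stochastic gradients in~\cite{iw19}, and to random errors of both kinds in~\cite{iw}. The average-preserving quantized update used in~\cite{iw} appears earlier in the consensus literature~\cite{frasca}. These analyses bound the iterates, deduce a bound on the disagreement between nodes, and treat the average as an inexact gradient method, much as Yuan, Ling and Yin~\cite{yly} do for distributed gradient descent. We keep this outline. Choi, Kim and Yun~\cite{cky} study the noise-free method under weaker convexity assumptions through a coupled two-dimensional recursion. For fixed $t$, their steplength bound depends on the network.

\subsubsection{Contraction arguments in distributed optimization}
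The simplest treatment of related methods that we know is that of Larsson and Michelusi~\cite{lm}; see also~\cite{michelusi} and the Markov chain analysis in~\cite{vmd}. They show contraction towards a fixed point of the noise-free iteration and then estimate the distance from that point to the solution. Their theorem on noisy contractions controls the stacked vector of all local iterates. Applied directly to S-NEAR-DGD, it gives the rate of the worst local function, no factor $1/n$, and a quantization term of order $1/\alpha$ that does not decay with $t$. It therefore does not yield~\cite[Theorem III.8]{iw}, of which we know no proof besides the original.

The individual tools below are not new. Lemma~\ref{lem:step} rests on a classical inequality~\cite[Theorem 2.1.12]{nesterov}, written as a sector bound (cf.~\cite{lrp}), and the contraction it implies is central to~\cite{lm}. Jakoveti\'c et al.~\cite[Lemma 3.3]{jbsk} prove mean-square boundedness by measuring distances from a consensus vector, and Hendrickx and Rabbat~\cite{hr} use invariant balls about the origin. One-step recursions for the mean-square disagreement are standard; see, e.g.,~\cite{koloskova}.

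\subsection{Contributions}

Our contribution is the proof. It is simpler than that of~\cite{iw} in three respects.
\begin{enumerate}
\item The accumulated quantization error is never computed. A scalar recursion for a single consensus round replaces its closed form, the analysis of its cross terms, and the separate lemma on disagreement.
\item The iterates are measured from the origin, which the consensus matrix fixes. In~\cite{iw} they are measured from the vector of local minimizers, which it moves. The resulting drift, and the term of order $\alpha^{-3}$ that it causes, do not arise here.
\item One inequality for a perturbed gradient step gives both the boundedness of the iterates and the progress of their average. It has no parameter to tune.
\end{enumerate}
No fixed point, coupled recursion or Lyapunov weight is introduced in exchange, and no result of~\cite{iw} is used. We also show that the second inequality of~\cite[Theorem III.8]{iw} is false for some initial points, and we correct it.

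Section~\ref{sec:method} recalls the method and Section~\ref{sec:analysis} contains the proofs. The counterexample is in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

A boldface vector $\*v\in\R^{np}$ has blocks $v_1,\dots,v_n\in\R^p$ and average $\bar v=\frac1n\sum_i v_i$. Norms are Euclidean for vectors and spectral for matrices, so $\|\bar v\|^2\le\|\*v\|^2/n$. The matrix $\*M=\frac1n1_n1_n^T\otimes I_p$ replaces every block by the average, and $\*P=I-\*M$. These are complementary orthogonal projections, so $\|\*v\|^2=\|\*M\*v\|^2+\|\*P\*v\|^2$. We use the convention $0^0=1$.

\section{The S-NEAR-DGD method}
\label{sec:method}

The three assumptions of this section are in force throughout.

\begin{assum}\textbf{(Local functions)}
\label{as:f}
Each $f_i$ is $\mu_i$-strongly convex, with $\mu_i>0$, and $\nabla f_i$ is $L_i$-Lipschitz.
\end{assum}

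Let $\*f(\*x)=\sum_i f_i(x_i)$ and $\bar f(x)=\frac1n\sum_i f_i(x)$. Summing over $i$ shows that $\*f$ has strong convexity and Lipschitz constants $\mu=\min_i\mu_i$ and $L=\max_iL_i$, and that $\bar f$ has constants $\mf=\frac1n\sum_i\mu_i$ and $\Lf=\frac1n\sum_iL_i$. The solution $x^\star$ of~\eqref{eq:prob} satisfies $\nabla\bar f(x^\star)=0$.

\begin{assum}\textbf{(Consensus matrix)}
\label{as:W}
$\*W\in\R^{n\times n}$ is doubly stochastic, and $\*Z=\*W\otimes I_p$ satisfies $\beta:=\|\*Z-\*M\|<1$.
\end{assum}

It follows that $\*M\*Z=\*Z\*M=\*M$ and $\|\*Z-I\|\le2$. The symmetric matrices of~\cite{iw} satisfy this assumption, and for them $\beta$ is the second largest modulus of an eigenvalue.

The method starts from a possibly random $\*y_0$ with $\E\|\*y_0\|^2<\infty$. For $k=0,1,\dots$, it sets $\*x_k^0=\*y_k$, performs $t(k)\ge0$ consensus rounds, and takes a gradient step from $\*x_k:=\*x_k^{t(k)}$:
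\begin{subequations}
\begin{align}
\*x_k^j&=\*x_k^{j-1}+(\*Z-I)\big(\*x_k^{j-1}+\boldsymbol\epsilon_k^j\big),\qquad j=1,\dots,t(k),\label{eq:cons}\\
\*y_{k+1}&=\*x_k-\alpha\big(\nabla\*f(\*x_k)+\boldsymbol\zeta_{k+1}\big).\label{eq:grad}
\end{align}
\end{subequations}
Here $\boldsymbol\epsilon_k^j$ is the quantization error and $\boldsymbol\zeta_{k+1}$ is the gradient error. The algorithm of~\cite{iw} has $\*x_0=\*y_0$, which is the case $t(0)=0$. The schedule $t(k)=t\ge1$ for all $k\ge1$ is called S-NEAR-DGD$^t$, and the schedule $t(k)=k$ is called S-NEAR-DGD$^+$.

\begin{assum}\textbf{(Errors)}
\label{as:noise}
Conditionally on everything generated before the step in which they occur, the blocks $\epsilon_{i,k}^j$ and $\zeta_{i,k}$ have mean zero and second moments at most $\sigma_c^2>0$ and $\sigma_g^2>0$, respectively, and $\zeta_{1,k},\dots,\zeta_{n,k}$ are uncorrelated.
\end{assum}

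This holds under~\cite[Assumptions II.4--II.6]{iw}, where every quantization and every gradient evaluation is unbiased, has bounded variance and uses independent randomness.

\section{Convergence Analysis}
\label{sec:analysis}

We follow the error of the average and the disagreement between nodes,
\[
e_k=\E\|\bar x_k-x^\star\|^2,\qquad d_k=\E\|\*P\*x_k\|^2 .
\]

\subsection{Preliminaries}

All iterates are square integrable, because $\nabla\*f$ is Lipschitz. The only fact from probability that we need is that $\E\|a+\xi\|^2=\E\|a\|^2+\E\|\xi\|^2$ when $a$ is determined by the past and $\xi$ has mean zero given the past. All that we need from convexity is in the next lemma.

\begin{lem}\textbf{(Perturbed gradient step)}
\label{lem:step}
Let $h$ be $m$-strongly convex with $\ell$-Lipschitz gradient, and let $0<\alpha\le2/(m+\ell)$. Then for all $x$, $z$ and $w$,
\begin{align}
\big\|\nabla h(x)-\nabla h(z)-\tfrac{\ell+m}2(x-z)\big\|&\le\tfrac{\ell-m}2\|x-z\|,\label{eq:sector}\\
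\big\|x-z-\alpha\big(\nabla h(x)-\nabla h(z)+w\big)\big\|^2&\le(1-\alpha m)\|x-z\|^2+\tfrac\alpha m\|w\|^2.\label{eq:step}
\end{align}
\end{lem}

\begin{proof}
If $h$ is $C^2$, the eigenvalues of $\nabla^2h$ lie in $[m,\ell]$. Hence $\|\nabla^2h-\frac{\ell+m}2I\|\le\frac{\ell-m}2$, and integrating from $z$ to $x$ gives~\eqref{eq:sector}. For general $h$, convolve with a smooth, compactly supported probability density, which preserves $m$ and $\ell$, and let the support shrink to $\{0\}$.

By~\eqref{eq:sector} and the triangle inequality, the vector in~\eqref{eq:step} has norm at most
\[
\big(1-\alpha\tfrac{\ell+m}2\big)\|x-z\|+\alpha\tfrac{\ell-m}2\|x-z\|+\alpha\|w\|
=(1-\alpha m)\|x-z\|+\alpha m\,\frac{\|w\|}m .
\]
This is a convex combination, so~\eqref{eq:step} follows from the convexity of the square.
\end{proof}

\subsection{Main Analysis}

The whole argument is the proof of Theorem~\ref{thm:core}. The later statements express its conclusion in the constants of~\cite{iw}.

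\begin{thm}\textbf{(One-step bounds for any schedule)}
\label{thm:core}
Suppose that
\begin{equation}
\label{eq:alpha}
0<\alpha\le\min\left\{\frac2{\mu+L},\frac2{\mf+\Lf}\right\},
\end{equation}
and let
\[
s=\frac{4n\sigma_c^2}{1-\beta^2},\qquad
R=\max\left\{\E\|\*y_0\|^2,\ \frac{\|\nabla\*f(\*0)\|^2}{\mu^2}+\frac{\alpha^2n\sigma_g^2+s}{\alpha\mu}\right\}.
\]
Then for every $k\ge0$ we have $\E\|\*y_k\|^2\le R$ and
\begin{align}
d_k&\le\beta^{2t(k)}R+s,\label{eq:d}\\
e_{k+1}&\le(1-\alpha\mf)\,e_k+\frac{\alpha^2\sigma_g^2}n+\frac{\alpha(L-\mu)^2}{4n\mf}\,d_k.\label{eq:e}
\end{align}
\end{thm}

\begin{proof}
\emph{Step 1: consensus.} Projecting~\eqref{eq:cons} gives
\[
\*M\*x_k^j=\*M\*x_k^{j-1},\qquad
\*P\*x_k^j=(\*Z-\*M)\*P\*x_k^{j-1}+(\*Z-I)\boldsymbol\epsilon_k^j .
\]
Thus $\E\|\*P\*x_k^j\|^2\le\beta^2\,\E\|\*P\*x_k^{j-1}\|^2+4n\sigma_c^2$, and after $t(k)$ rounds
\begin{equation}
\label{eq:rounds}
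\*M\*x_k=\*M\*y_k,\qquad d_k\le\beta^{2t(k)}\,\E\|\*P\*y_k\|^2+s .
\end{equation}

\emph{Step 2: boundedness.} Adding the two orthogonal components in~\eqref{eq:rounds} gives $\E\|\*x_k\|^2\le\E\|\*y_k\|^2+s$. Now apply~\eqref{eq:step} to~\eqref{eq:grad}, with $h=\*f$, $x=\*x_k$, $z=\*0$ and $w=\nabla\*f(\*0)$:
\[
\E\|\*y_{k+1}\|^2\le(1-\alpha\mu)\,\E\|\*x_k\|^2+\frac\alpha\mu\|\nabla\*f(\*0)\|^2+\alpha^2n\sigma_g^2
\le(1-\alpha\mu)\,\E\|\*y_k\|^2+\alpha\mu R .
\]
By induction $\E\|\*y_k\|^2\le R$, and~\eqref{eq:d} follows from~\eqref{eq:rounds}.

\emph{Step 3: the average.} Let $\*v=\nabla\*f(\*x_k)-\nabla\*f(\*M\*x_k)-\frac{L+\mu}2\*P\*x_k$. By~\eqref{eq:sector}, $\E\|\bar v\|^2\le\frac1n\E\|\*v\|^2\le\frac{(L-\mu)^2}{4n}d_k$. Since $\*P\*x_k$ has average zero and $\bar x_{k+1}=\bar y_{k+1}$, averaging~\eqref{eq:grad} gives
\[
\bar x_{k+1}=\bar x_k-\alpha\big(\nabla\bar f(\bar x_k)+\bar v\big)-\alpha\bar\zeta_{k+1}.
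\]
The gradient errors are uncorrelated, so $\E\|\bar\zeta_{k+1}\|^2\le\sigma_g^2/n$. Applying~\eqref{eq:step} with $h=\bar f$, $x=\bar x_k$, $z=x^\star$ and $w=\bar v$ proves~\eqref{eq:e}.
\end{proof}

We now pass to the constants of~\cite{iw}.\footnote{The statement of~\cite[Theorem III.8]{iw} prints $\mu=\min_iL_i$. We read this as a misprint for $\mu=\min_i\mu_i$, the definition in~\cite[Lemma III.5]{iw}, from which $\kappa$ and $D$ come. The two readings agree in the example of Section~\ref{sec:example}. Our $\gamma$ is written $\gamma_{\bar f}$ in~\cite{iw}.} Let $\*u^\star$ be the minimizer of $\*f$, whose blocks minimize the individual $f_i$, and put
\begin{gather*}
\kappa=\frac L\mu,\qquad\nu=\frac{2\alpha\mu L}{\mu+L},\qquad\gamma=\frac{\mf\Lf}{\mf+\Lf},\qquad\rho=1-\alpha\gamma,\\
D=2\E\|\*y_0-\*u^\star\|^2+2(1+4\nu^{-3})\|\*u^\star\|^2,\qquad
B=D+\frac{2(\alpha^2n\sigma_g^2+s)}{\nu^2},\qquad
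\Delta=\beta^{2t}B+s .
\end{gather*}
The abbreviation $\Delta$ collects four of the error terms in~\cite[Theorem III.8]{iw}. Indeed, since $\nu=2\alpha L/(1+\kappa)$,
\begin{equation}
\label{eq:expand}
\frac{\rho L^2\Delta}{n\gamma^2}
=\frac{\beta^{2t}\rho L^2D}{n\gamma^2}
+\frac{\beta^{2t}(1+\kappa)^2\rho\sigma_g^2}{2\gamma^2}
+\frac{4\rho L^2\sigma_c^2}{(1-\beta^2)\gamma^2}
+\frac{2\beta^{2t}(1+\kappa)^2\rho\sigma_c^2}{\alpha^2(1-\beta^2)\gamma^2}.
\end{equation}
With this substitution, \eqref{eq:A} and~\eqref{eq:B} below are, term by term, the two inequalities of that theorem.

\begin{thm}\textbf{(Convergence of S-NEAR-DGD$^t$)}
\label{thm:main}
Let $t(k)=t$ for $k\ge1$ and let $\alpha$ satisfy~\eqref{eq:alpha}. Then for every initial point and every $k\ge1$,
\begin{align}
e_{k+1}&\le\rho\,e_k+\frac{\alpha^2\sigma_g^2}n+\frac{\alpha\rho L^2\Delta}{n\gamma},\label{eq:A}\\
e_k&\le\rho^ke_0+\frac{\alpha\sigma_g^2}{n\gamma}+\frac{\rho L^2}{n\gamma^2}\cdot\frac{\Delta+\alpha\gamma\rho^{k-1}d_0}2 .\label{eq:Bgen}
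\end{align}
In particular, whenever $\alpha\gamma\rho^{k-1}d_0\le\Delta$,
\begin{equation}
\label{eq:B}
e_k\le\rho^ke_0+\frac{\alpha\sigma_g^2}{n\gamma}+\frac{\rho L^2\Delta}{n\gamma^2}.
\end{equation}
\end{thm}

\begin{proof}
We first check that $R\le B$. By~\eqref{eq:alpha}, $\nu\le4\kappa/(1+\kappa)^2\le\min\{1,4/(\kappa+2)\}$. As $(\kappa+2)^2\ge8\kappa$, this gives $8\nu^{-3}\ge(\kappa+2)^3/8\ge\kappa^2$. Using also $\nabla\*f(\*u^\star)=\*0$ and $\nu\le2\alpha\mu$, we obtain
\[
\E\|\*y_0\|^2\le2\E\|\*y_0-\*u^\star\|^2+2\|\*u^\star\|^2\le D,\qquad
\frac{\|\nabla\*f(\*0)\|^2}{\mu^2}\le\kappa^2\|\*u^\star\|^2\le D,\qquad
\frac1{\alpha\mu}\le\frac2{\nu^2}.
\]
Hence $R\le B$. Next, $\gamma\le\mf$, and $\alpha\gamma\le2\mf\Lf/(\mf+\Lf)^2\le\frac12$ gives $\rho\ge\frac12$. Theorem~\ref{thm:core} therefore implies, for any schedule and all $k\ge0$,
\begin{equation}
\label{eq:weak}
d_k\le\beta^{2t(k)}B+s,\qquad
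e_{k+1}\le\rho\,e_k+\frac{\alpha^2\sigma_g^2}n+\frac{\alpha\rho L^2}{2n\gamma}\,d_k .
\end{equation}
For the present schedule $d_k\le\Delta$ when $k\ge1$, which proves~\eqref{eq:A}. Iterating~\eqref{eq:weak} from $k=0$ and using $\sum_{j\ge0}\rho^j=1/(\alpha\gamma)$ proves~\eqref{eq:Bgen}.
\end{proof}

The condition for~\eqref{eq:B} holds at every $k\ge1$ if $d_0\le\Delta$. This includes a common initial point ($d_0=0$), as assumed in~\cite{bbkw,biw}, and arbitrary initial points followed by $t(0)=t$ consensus rounds. It also holds at every $k\ge1$, for all initial points, if $\alpha\gamma\le\beta^{2t}$, because $d_0\le B+s$. In all remaining cases it holds for every sufficiently large $k$, because $\Delta>0$. In~\cite{iw}, inequality~\eqref{eq:B} is stated without a condition. It is derived there by iterating~\eqref{eq:A} down to $k=0$, when no consensus round has yet taken place. Section~\ref{sec:example} shows that the unconditional statement is false.

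Theorem~\ref{thm:core} is stronger than Theorem~\ref{thm:main}. It gives the rate $1-\alpha\mf<\rho$ and the neighborhood
\[
\limsup_{k\to\infty}e_k\le\frac{\alpha\sigma_g^2}{n\mf}+\frac{(L-\mu)^2}{4n\mf^2}\big(\beta^{2t}R+s\big).
\]
As $\alpha\to0$ we have $R=O(\alpha^{-1})$, whereas $B$ is of order $\alpha^{-3}$ unless $\*u^\star=\*0$. When $L=\mu$, the terms due to the network and to quantization vanish.

The other two convergence results of~\cite[Section III]{iw} follow at once.

\begin{cor}\textbf{(Convergence of local iterates)}
\label{cor:local}
In the setting of Theorem~\ref{thm:main}, for every node $i$ and every $k\ge1$,
\[
\E\|x_{i,k}-x^\star\|^2\le2e_k+2\Delta,\qquad\E\|y_{i,k}-x^\star\|^2\le2e_k+2B .
\]
\end{cor}

\begin{proof}
Split each difference at $\bar x_k=\bar y_k$, and use $d_k\le\Delta$ and $\E\|\*P\*y_k\|^2\le R\le B$.
\end{proof}

Inserting~\eqref{eq:B}, where it applies, gives the bounds of~\cite[Corollary III.9]{iw}. The next statement is~\cite[Theorem III.10]{iw}, which needs no correction.

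\begin{thm}\textbf{(Convergence of S-NEAR-DGD$^+$)}
\label{thm:plus}
Let $t(k)=k$, let $\alpha$ satisfy~\eqref{eq:alpha}, and suppose that $\rho\ne\beta^2$. Put $\eta=|\beta^2-\rho|^{-1}$ and $\theta=\max\{\rho,\beta^2\}$. Then for every initial point and every $k\ge1$,
\[
e_k\le\rho^ke_0+\frac{\alpha\sigma_g^2}{n\gamma}+\frac{4\rho L^2\sigma_c^2}{(1-\beta^2)\gamma^2}+\eta\theta^k\,\frac{\alpha\rho L^2B}{n\gamma}.
\]
\end{thm}

\begin{proof}
Iterate~\eqref{eq:weak} from $k=0$, using $\sum_{j\ge0}\rho^j=1/(\alpha\gamma)$ and $\sum_{j=0}^{k-1}\rho^{k-1-j}\beta^{2j}=\frac{\rho^k-\beta^{2k}}{\rho-\beta^2}\le\eta\theta^k$.
\end{proof}

\section{A numerical counterexample}
\label{sec:example}

The following instance can be checked by hand. Take $n=2$, $p=1$, $t(0)=0$, any $t\ge1$, and
\[
f_1(x)=\tfrac12x^2,\qquad f_2(x)=\tfrac32x^2,\qquad
\*W=\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
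\alpha=\tfrac14,\qquad\*y_0=(a,-a)^T .
\]
Then $x^\star=0$, $\beta=0$, $\mu=1$, $L=3$, $\mf=\Lf=2$, $\gamma=1$ and $\rho=\frac34$, and~\eqref{eq:alpha} holds strictly. Let the gradients and messages be exact. The assumptions of~\cite{iw} then hold for any positive variance bounds, say $\sigma_g=\sigma_c=1$.

Since $e_0=0$ and $\beta=0$, the right-hand side of~\eqref{eq:B} equals $\frac18+27$ for all $a$ and $k$. On the other hand, $\*y_1=(3a/4,-a/4)^T$, so $\*x_1=(a/4,a/4)^T$, and every later iteration halves this vector. Hence
\[
e_k=\frac{a^2}{4^{k+1}},\qquad k\ge1 .
\]
For $a=24$ we get $e_1=36$, which violates~\eqref{eq:B}. A larger $a$ violates it at any prescribed $k$. A bound valid for all initial points must therefore depend on the initial disagreement even when $\beta=0$, as~\eqref{eq:Bgen} does.

\section{Conclusion}
\label{sec:conclusion}

The convergence of S-NEAR-DGD follows from a scalar recursion for one consensus round and two applications of one inequality for a perturbed gradient step. The argument handles fixed and growing numbers of consensus rounds together, and it improves the rate and the neighborhood found by Iakovidou and Wei. It recovers their main theorem with its constants and steplength range, apart from a necessary transient correction when the initial points are far apart.

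\end{document}
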